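# Label Skew and the Cut Layer in MiniBatch SplitFed Learning: Convergence Analysis for Linearized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MiniBatch SplitFed learning (MiniBatch-SFL) splits a model at a cut layer. It updates the server-side part centrally and averages the client-side parts every $K$ steps. Huang, Tian and Tang observed that under label skew a later cut gives a better model, although it leaves more parameters free to drift. We identify a mechanism for this effect. Our setting is softmax models that are linear in their parameters, trained on fresh samples, under balanced label skew in which every client sees every class.

The deciding quantity is the cost $D$ of shifting the logits by a constant vector using only client-side parameters. It can only fall as the cut moves later. At learning rate $\eta$, drift contributes order $D^2/(\eta K)$ to the excess cross-entropy, and this order is attained. If $D$ is finite and the model is well specified, one aggregation gives the rate of centralized MiniBatch SGD on long runs, up to factors depending on $D$ and the skew. Moving one scalar to the server can raise the number of aggregations needed in $I$ steps to $\Omega(I^{3/4})$, for all constant learning rates below a fixed threshold.

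For the tangent model of a depth-$L$ ReLU network, with exact gradients and regular data, the long-run loss is worst at a cut of order $(L^3/\eta K)^{1/4}$, provided this lies between a constant and $L$. The excess loss decays polynomially on both sides of that cut.

## I. Introduction

SplitFed learning (SFL) [2] reduces the client workload of federated learning (FL) by placing the later layers of a model on a server. In MiniBatch-SFL [1], this server updates its layers at every step using the data of all clients. Only the layers before the cut can drift, so one expects an early cut to work best. The experiments in [1] show the opposite, increasingly so as the label skew grows. Existing theory has two limitations here.

**Limitation 1: the effect of the cut is unexplained.** The convergence bounds of [1], [3] do not distinguish between cuts, and that of [5] favors early ones. Experiments on SFL variants favor late cuts in [1], [3] and mostly early cuts in [4]. Both [3] and [4] leave a theory of this effect open.

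**Limitation 2: the bounds require frequent aggregation.** Under label skew, the clients' gradients disagree even at the optimum. Bounds based on this disagreement deteriorate as clients train longer between aggregations.

Our starting point is that label skew changes a client's optimal logits only by a constant vector. Clients that can produce this shift do so early in a round and then stop disagreeing. Their shifts cancel on aggregation. Damage arises when clients produce only part of the shift, because the shared parameters then adapt to the remainder.

We ask three questions.

- **Q1.** Which property of a cut controls convergence under label skew?
- **Q2.** How much can be lost by giving the server more parameters?
- **Q3.** Which cuts of a deep ReLU network are good, and how do they compare with FL?

All our answers concern softmax models that are linear in their parameters, with balanced label skew and no missing classes.

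- We prove a bound whose drift term, $D^2/(\eta K)$, improves with later cuts and longer rounds (Theorem 1). It needs no strong convexity and holds in any dimension. For a well-specified model with finite $D$, one aggregation gives linear speedup in the number of clients on long runs.
- We show that the drift term cannot be improved in general. We also give four-parameter models in which moving the output bias to the server raises the required number of aggregations from one to $\Omega(I^{3/4})$, at all sufficiently small constant learning rates (Theorem 2).
- For the tangent model of a deep ReLU network with exact gradients, we locate the worst cut up to a constant factor, for every data distribution satisfying Assumption 3 (Theorem 3). On a symmetric distribution we determine the long-run loss at every cut from the second layer on, up to constants (Theorem 4).

Section II reviews related work, and Section III gives the setting. Section IV answers Q1, and Section V answers Q2 and Q3. Longer proofs are in the appendices.

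## II. Related Work

**Cut layers.** Dachille et al. [4] show that SFL-V1 is invariant to the cut. Liang et al. [6] show that a deeper cut can generalize better in SFL-V2. Their mechanism involves reused samples and the smaller weight that SFL-V2 gives to client-side gradients. Neither is present here.

**Local updates.** For smooth convex losses, the best bounds for Local SGD reach the rate $(NI)^{-1/2}$ with $N$ clients and $I$ steps only after order $(NI)^{3/4}$ aggregations [7]. For identical clients the requirement is $N^{3/2}I^{1/2}$ [8], [9]. One aggregation is known to suffice for identical clients with quadratic losses [9], or under strong-convexity-type conditions [10]. Local steps also help on separable logistic regression [11]. The small-drift part of Theorem 3 is related to the first-order bias expansion of Mangold et al. [12].

**Tools.** That label shift changes only the intercept of a logistic model is classical [13], and it underlies logit adjustment [5], [14], [15]. Comparing SGD with a linear noise process goes back to Polyak and Juditsky [16]. We combine this with the regret bound for smooth nonnegative losses [17]. The tangent kernel is from [18], [19], and the depth asymptotics of ReLU correlations appear in [20].

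## III. MiniBatch-SFL under Label Skew

### A. Preliminaries

There are $N$ equally weighted clients and $C\ge2$ classes. Let $P$ be the pooled law of $(x,y)$, and let $p(x)\in\mathbb R^C$ be its posterior. The symbol $\mathbb E_x$ always refers to $P$.

Client $n$ samples from the law with density $\rho_n(y)$ relative to $P$, where $\frac1N\sum_n\rho_n=\mathbf 1$. Its input density and posterior are
$$Z_n(x)=\langle p(x),\rho_n\rangle,\qquad p^n(x)=p(x)\circ\rho_n/Z_n(x),$$
where $\circ$ is the entrywise product. The partition of [1] with non-IID ratio $r$ corresponds to
$$\rho_n(y)=1-r+rC\,1\{y=y_n\},\tag{1}$$
with equally likely classes, each equal to $y_n$ for the same number of clients.

The parameter $w=(w_c,w_s)$ lies in a separable Hilbert space $\mathcal H_c\oplus\mathcal H_s$. A later cut enlarges $\mathcal H_c$. The logits are
$$z(w;x)=z_0(x)+J(x)w=z_0(x)+J_c(x)w_c+J_s(x)w_s .$$
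This covers softmax regression, kernel models, and networks linearized at initialization.

Let $\sigma$ be the softmax map. The pooled and local cross-entropies of a logit function $z$ exceed their Bayes values by
$$\mathcal E(z)=\mathbb E_x\,\mathrm{KL}(p\,\|\,\sigma(z)),\qquad \mathcal E_n(z)=\mathbb E_x\,Z_n\,\mathrm{KL}(p^n\|\,\sigma(z)).$$
We write $\mathcal E(w)$ for $\mathcal E(z(w;\cdot))$, and likewise $\mathcal E_n(w)$. Unless stated otherwise, $\lesssim$ hides universal constants.

### B. Algorithm Description

Training starts at $w=0$ and runs for $T$ rounds of $K$ steps. Put $I=KT$. A step proceeds as follows.

1. Each client $n$ draws $b$ fresh samples. The gradient of their mean cross-entropy is evaluated at $(w_{c,n},w_s)$.
2. The main server takes a step of size $\eta$ against the average of the $N$ server-side gradients.
3. Each client takes a step of size $\eta$ against its own client-side gradient.
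4. At the end of a round, the fed server replaces every $w_{c,n}$ by their average.

Let $\bar w^i$ be the average over clients after $i$ steps. The output is $\hat w=\frac1I\sum_{i<I}\bar w^i$. Clients can send their running means at the last aggregation, so this needs no extra round.

By *exact gradients* we mean that batch means are replaced by expectations. FL is the case $\mathcal H_s=\{0\}$.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1 (Overlap and balance).** We have $\rho_n(y)\ge\alpha>0$ for all $n,y$, and $\sum_n\log\rho_n(y)$ does not depend on $y$.

Partition (1) satisfies this with $\alpha=1-r$ for every $r<1$.

**Assumption 2 (Bounded features).** For all $x$, $\|J(x)\|\le G$ and $\|J_c(x)\|\le G_c\le G$.

Let $\lambda_n$ be the vector $\log\rho_n$, centered so that its entries sum to zero. Balance gives $\sum_n\lambda_n=0$. The **shift cost** $D$ of the cut is defined by
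$$D^2=\min\Big\{\tfrac1N\textstyle\sum_n\|d_n\|^2:\ d_n\in\mathcal H_c,\ \ J_c(x)d_n-\lambda_n\in\mathbb R\mathbf 1\text{ for a.e. }x\Big\},$$
with $D=\infty$ if there are no such vectors. The minimizer has $\sum_nd_n=0$, since centering preserves the constraints. *Moving the cut later never increases $D$.*

### B. Theoretical Performance Bound

We first reduce the pooled loss to the local losses.

**Lemma 1 (Decomposition).** Under Assumption 1, all logit functions $z,z_1,\dots,z_N$ satisfy
$$\frac1N\sum_n\mathcal E_n(z+\lambda_n)\le\mathcal E(z),\qquad \mathcal E\Big(\frac1N\sum_nz_n\Big)\le\frac1{\alpha N}\sum_n\mathcal E_n(z_n).$$

*Proof.* For scalars, put $\mathrm{kl}(u,v)=u\log(u/v)-u+v\ge0$. For a positive vector $\omega$, put $p[\omega]=p\circ\omega/\langle p,\omega\rangle$. For probability vectors $p,q$, direct minimization gives
$$\langle p,\omega\rangle\,\mathrm{KL}(p[\omega]\,\|\,q[\omega])=\min_{t>0}\sum_y\omega_y\,\mathrm{kl}(p_y,tq_y).$$
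Compare with the case $\omega=\mathbf 1$ for a lower bound, and take $t=1$ for an upper bound:
$$(\min_y\omega_y)\,\mathrm{KL}(p\|q)\le\langle p,\omega\rangle\,\mathrm{KL}(p[\omega]\,\|\,q[\omega])\le\sum_y\omega_y\,\mathrm{kl}(p_y,q_y).\tag{2}$$
Now take $\omega=\rho_n$, for which $\sigma(z)[\rho_n]=\sigma(z+\lambda_n)$. Averaging the upper bound over $n$ proves the first claim. The lower bound gives $\alpha\mathcal E(z_n-\lambda_n)\le\mathcal E_n(z_n)$. Convexity and $\sum_n\lambda_n=0$ prove the second claim. ∎

Next we separate sampling noise from the rest of the trajectory. Collect all parameters in $W=(w_{c,1},\dots,w_{c,N},w_s)$, with
$$\|W\|^2=\tfrac1N\textstyle\sum_n\|w_{c,n}\|^2+\|w_s\|^2 .$$
In this norm, aggregation is an orthogonal projection $\Pi$. Let $\Pi_i=\Pi$ if step $i$ ends a round, and let $\Pi_i=\mathrm{Id}$ otherwise.

For a sample $a=(x_a,y_a)$ of client $n$, put
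$$A_aW=J_c(x_a)w_{c,n}+J_s(x_a)w_s,\qquad z_a(W)=z_0(x_a)+A_aW .$$
Also put $p^a=p^n(x_a)$ and $S_a=\mathrm{diag}(p^a)-p^a(p^a)^\top$. Let $\mathcal B_i$ be the set of $m=Nb$ samples at step $i$. The algorithm is
$$W^{i+1}=\Pi_i\Big[W^i-\frac\eta m\sum_{a\in\mathcal B_i}A_a^*\big(\sigma(z_a(W^i))-e_{y_a}\big)\Big].\tag{3}$$
Define $\nu=\frac\eta b\big(G_c^2+G^2/N\big)$. Assumption 2 gives
$$\frac1m\sum_{a\in\mathcal B_i}|A_aW|^2\le G^2\|W\|^2,\qquad \|A_a\|^2\le NG_c^2+G^2=\frac{m\nu}\eta.\tag{4}$$
We write $W^i=U^i+V^i$, where $U^0=0$ and
$$U^{i+1}=\Pi_i\Big[U^i-\frac\eta m\sum_{a\in\mathcal B_i}A_a^*\big(p^a+S_aA_aU^i-e_{y_a}\big)\Big].\tag{5}$$
The learning rate is required to satisfy
$$\eta G^2\le1,\qquad \nu\log(NbCI)\le1/300.\tag{6}$$
This places no upper limit of order $1/K$ on $\eta$.

**Proposition 1 (Noise).** Assume (6) and Assumption 2. Let $Y$ depend only on the sampled inputs, with $\eta\|Y\|^2/m\le v\le2\nu$ for a constant $v$. Then $X=\langle Y,U^i\rangle$ satisfies
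$$\mathbb EX^2\le v,\qquad \mathbb EX^4\le13\nu^2,\qquad \Pr(|X|>1/4)\le2e^{-1/(70\nu)}.$$

Let $v_n^i$ be the model formed by the $n$-th client component and the server component of $V^i$.

**Proposition 2 (Remainder).** Under Assumptions 1–2 and (6), every $w$ satisfies
$$\frac1{NI}\sum_{i<I}\sum_n\mathbb E\,\mathcal E_n(v_n^i)\lesssim\mathcal E(w)+\frac{\|w\|^2+TD^2}{\eta I}+\nu^2 .$$

The proofs are in Appendices A and B. The second proof uses the following inequality, also proved there. If $\|\epsilon\|_\infty\le1/4$, then
$$\mathrm{KL}(p\,\|\,\sigma(z+\epsilon))\le2\,\mathrm{KL}(p\,\|\,\sigma(z))+2\sum_yp_y\epsilon_y^2.\tag{7}$$

**Theorem 1.** Under Assumptions 1–2 and (6), every $w$ satisfies
$$\mathbb E\,\mathcal E(\hat w)\lesssim\frac1\alpha\left(\mathcal E(w)+\frac{\|w\|^2}{\eta KT}+\frac{D^2}{\eta K}+\nu^2\right)+\frac{\eta G^2}{Nb}.\tag{8}$$
With exact gradients, the condition $\eta G^2\le1$ replaces (6), and the terms $\nu^2$ and $\eta G^2/(Nb)$ are absent.

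*Proof.* Write $\bar w^i=\bar u^i+\bar v^i$ for the client averages of $U^i$ and $V^i$. Fix a test input $x$, and put $\epsilon_y=\langle e_y-p(x),J(x)\bar u^i\rangle$. Up to a multiple of $\mathbf 1$, the vector $\epsilon$ is the difference between the logits of $\bar w^i$ and $\bar v^i$. Proposition 1 applies to $\epsilon_y$ with $v=2\eta G^2/m$.

If $\|\epsilon\|_\infty\le1/4$, use (7). Otherwise, adding $\epsilon$ increases the loss by at most $2\sum_y|\epsilon_y|1\{|\epsilon_y|>1/4\}$. By Cauchy–Schwarz and (6), this has expectation at most $4C\sqrt\nu\,e^{-1/(140\nu)}\lesssim\nu^2$. Hence
$$\mathbb E\,\mathcal E(\bar w^i)\lesssim\mathbb E\,\mathcal E(\bar v^i)+\eta G^2/m+\nu^2 .$$
Lemma 1, Proposition 2 and convexity give (8). The exact-gradient case is treated at the end of Appendix B. ∎

**Corollary 1 (One aggregation suffices).** Under Assumptions 1–2, suppose that $\mathcal E(w^*)=0$ and $\|w^*\|^2+TD^2\le R^2$ with $0<R<\infty$. Take $\eta=(R/G)\sqrt{Nb/(\alpha I)}$. Once $I$ is large enough for (6),
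$$\mathbb E\,\mathcal E(\hat w)\lesssim\frac{GR}{\sqrt{\alpha NbI}}+\frac{NG^2R^2}{\alpha^2bI}.$$

This follows by substitution, using $\nu\le2\eta G^2/b$. For $T=1$, the leading term is the usual MiniBatch SGD guarantee $G\|w^*\|/\sqrt{NbI}$, with an extra factor $\alpha^{-1/2}$ and with $\|w^*\|^2$ replaced by $\|w^*\|^2+D^2$.

**Theorem 1 answers Q1.** Apart from the second-order term $\nu^2$, the cut enters only through its shift cost. If the main server itself adds $\lambda_n$ to the logits of client $n$, the same proof works with $d_n=0$. The drift term then disappears at every cut.

## V. Choice of Cut Layer

### A. The Cost of an Earlier Cut: Answering Q2

Take $C=2$, $N$ even, and partition (1) with $r\in(0,1)$. Put $\beta=\log\frac{1+r}{1-r}$. Constants in this subsection may depend on $r$.

**Theorem 2.** Let $K\ge4$ and $T\ge1$.

(a) Let $D>0$ and $2\beta^2\eta K>D^2$. There is an instance with shift cost $D$, $G=\sqrt2\beta/D$ and $\mathcal E(0)=0$ on which exact gradients give
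$$\mathcal E(\hat w)\gtrsim D^2/(\eta K).$$

(b) There is a four-parameter model and a pooled distribution, depending only on $T$, with $G^2=5/2$, $\|w^*\|=1$ and $\mathcal E(w^*)=0$. The model has two cuts that differ only in which side holds the output bias. If the clients hold it, then $D\le\beta$. If the server holds it, then
$$\mathbb E\,\mathcal E(\hat w)\gtrsim T^{-2/3}$$
whenever $\eta\le\eta_r$ and $bK\ge K_rT^{1/3}$. Here $\eta_r,K_r>0$ depend only on $r$.

The proof is in Appendix D.

**Theorem 2 answers Q2.** Fix $N$ and $b$, and ask for error $O(I^{-1/2})$ on every model in (b). At the later cut, Corollary 1 achieves this with $T=1$. At the earlier cut, with $\eta\le\eta_r$, either the lower bound applies or $K\lesssim T^{1/3}$. Both cases force $T=\Omega(I^{3/4})$.

In both constructions, the parameter that becomes biased is held by the server. At a constant learning rate, central updates therefore do not insulate the server-side model from heterogeneity.

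### B. Deep ReLU Networks: Answering Q3

Consider the infinite-width tangent model of a bias-free ReLU network with $L$ weight layers and variance-preserving initialization [18], [19]. For unit inputs $x,x'$ at angle $\vartheta_0$, define
$$\cos\vartheta_{j+1}=\frac{\sin\vartheta_j+(\pi-\vartheta_j)\cos\vartheta_j}\pi,\qquad \Theta_l(x,x')=\cos\vartheta_{l-1}\prod_{j=l-1}^{L-2}\Big(1-\frac{\vartheta_j}\pi\Big).$$
The model has $z_0=0$, and the features of layer $l$ satisfy $J_l(x)J_l(x')^*=\Theta_l(x,x')\,\mathrm{Id}$. Thus $G^2=L$. Clients hold layers $1,\dots,L_c$. Put
$$L_*=\Big(\frac{L^3}{\eta K}\Big)^{1/4},\qquad s=\Big(\frac{L_c}{L_*}\Big)^4.$$

**Assumption 3 (Regular data).** The inputs lie in a compact set $\mathcal X\subset\mathbb R^d$ of unit vectors with nonnegative coordinates, and $\sup_{x\in\mathcal X}\mathbb E_{x'}|x-x'|^{-3}<\infty$. The posterior $p$ is continuous and strictly positive on $\mathcal X$. The clients' input distributions are not all equal.

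The moment condition holds, for example, if the inputs have a bounded density on a compact smooth manifold of dimension at least four.

**Theorem 3.** Let Assumptions 1 and 3 hold. There are constants $c_1,c_2>0$ and $s_0\in(0,1]$, depending only on $P$ and the $\rho_n$, with the following property. For all $2\le L_c\le L$, $K\ge2$ and $\eta\le1/L$, exact gradients give
$$\limsup_{T\to\infty}\mathcal E(\hat w)\le c_2\min\{s^2,1/s\},$$
and
$$\liminf_{T\to\infty}\mathcal E(\hat w)\ge c_1s^2\qquad\text{if }s\le s_0 .$$

Suppose that $2s_0^{-1/4}\le L_*\le L$. Then the cut $\lfloor s_0^{1/4}L_*\rfloor$ has long-run excess loss at least $c_1s_0^2/256$. Cuts later than $AL_*$ have excess loss $O(A^{-4})$, and cuts earlier than $L_*/A$ have $O(A^{-8})$. **The worst cut is therefore within a constant factor of $L_*$.** At $\eta=1/L$, this location is $LK^{-1/4}$.

On a symmetric distribution we obtain matching bounds on both sides.

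**Theorem 4.** Let the input be uniform on $M\ge L^3$ orthonormal vectors, with $M$ even. Let half have posterior $(3/4,1/4)$ and half have $(1/4,3/4)$. Use partition (1) with $r\in(0,1)$. For $2\le L_c\le L$, $K\ge2$, $\eta\le1/(6L)$ and exact gradients, both the lower and upper limits of $\mathcal E(\hat w)$ as $T\to\infty$ are of order
$$\min\{(L_c/L_*)^8,\ (L_*/L_c)^8\},$$
with constants depending only on $r$.

The proofs are in Appendix E.

**Theorems 3 and 4 answer Q3.** In Theorem 4, up to constants, earlier is better below $L_*$ and later is better above it. Both experimental trends thus occur in a single model. FL is the cut $L_c=L$. When $L\gg L_*$, it is much better than cuts near $L_*$, and much worse than cuts with $L_c\ll L_*^2/L$.

## VI. Conclusion

In linearized softmax models with balanced, overlapping label skew, a later cut helps by making the label shift cheaper for the clients to absorb. This can reduce the required number of aggregations from polynomially many to one. In deep ReLU tangent models, it places the worst cut at an explicit intermediate depth.

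The results concern population cross-entropy. They do not cover feature learning, batch normalization, reused samples or missing classes. In particular, they do not explain why MiniBatch-SFL beat FL on CIFAR-10 in [1]. For general data, a lower bound in Theorem 3 for $s>s_0$ remains open.

## Appendix A. Proof of Proposition 1

Condition on all inputs. The vectors $\xi_a=e_{y_a}-p^a$ are then independent and centered, with covariance $S_a$ and $|\xi_a|\le\sqrt2$.

Put $H_j=\frac1m\sum_{a\in\mathcal B_j}A_a^*S_aA_a$. By (4) and (6), $0\preceq\eta H_j\preceq\mathrm{Id}$. Define
$$Y_{i-1}=\Pi_{i-1}Y,\qquad Y_{j-1}=\Pi_{j-1}(\mathrm{Id}-\eta H_j)Y_j .$$
Unrolling (5) gives
$$X=\frac\eta m\sum_{j<i}\sum_{a\in\mathcal B_j}\langle A_aY_j,\xi_a\rangle .$$
We have $\|(\mathrm{Id}-\eta H_j)Y_j\|^2\le\|Y_j\|^2-\eta\langle Y_j,H_jY_j\rangle$. The conditional variance therefore telescopes:
$$\mathrm{Var}\,X=\frac{\eta^2}m\sum_{j<i}\langle Y_j,H_jY_j\rangle\le\frac\eta m\|Y\|^2\le v .$$
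By (4), each summand of $X$ has absolute value at most $\sqrt2\,\frac\eta m\|A_a\|\|Y\|\le2\nu$. Hence $\mathbb EX^4\le3v^2+4\nu^2v\le13\nu^2$. Bernstein's inequality gives
$$\Pr(|X|>1/4)\le2\exp\Big(-\frac{1/16}{4\nu+\nu/3}\Big)\le2e^{-1/(70\nu)}.\qquad∎$$

## Appendix B. Proof of Proposition 2

**Proof of (7).** Let $q=\sigma(z)$. Adding $\epsilon$ changes the divergence by
$$\log\langle q,e^\epsilon\rangle-\langle p,\epsilon\rangle\le\sum_y\big[q_y(e^{\epsilon_y}-1)-p_y\epsilon_y\big].$$
The inequality $\mathrm{kl}(p_y,(2-e^{\epsilon_y})q_y)\ge0$ is equivalent to
$$q_y(e^{\epsilon_y}-1)\le\mathrm{kl}(p_y,q_y)-p_y\log(2-e^{\epsilon_y}).$$
So the change is at most $\mathrm{KL}(p\|q)-\sum_yp_y\log(1-(e^{\epsilon_y}-1)^2)$. Finally, $-\log(1-(e^t-1)^2)\le2t^2$ for $|t|\le1/4$.

**Step 1: the sampled labels cancel.** For $a\in\mathcal B_i$, put
$$\delta_{a,y}=\langle e_y-p^a,A_aU^i\rangle,\qquad \tilde p^a=p^a\circ(\mathbf 1+\delta_a)=p^a+S_aA_aU^i .$$
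The entries of $\tilde p^a$ sum to one. Subtracting (5) from (3) gives
$$V^{i+1}=\Pi_i\Big[V^i-\frac\eta m\sum_{a\in\mathcal B_i}A_a^*\big(\sigma(z_a(V^i)+\delta_a)-\tilde p^a\big)\Big].$$
Let $\mathcal G$ be the event that every $|\delta_{a,y}|\le1/4$. Proposition 1 applies to each $\delta_{a,y}$ with $v=2\nu$. A union bound and (6) give
$$I\Pr(\mathcal G^c)\le2mCI^2e^{-1/(70\nu)}\lesssim\nu^2.\tag{9}$$
On $\mathcal G$, each $\tilde p^a$ is a probability vector. Thus $V^{i+1}=\Pi_i[V^i-\eta\nabla\ell_i(V^i)]$ for the convex function
$$\ell_i(V)=\frac1m\sum_{a\in\mathcal B_i}\mathrm{KL}\big(\tilde p^a\,\|\,\sigma(z_a(V)+\delta_a)\big),$$
in which the $\delta_a$ are held fixed.

**Step 2: regret on $\mathcal G$.** Assume $D<\infty$, since otherwise there is nothing to prove. Let $W^*=(w_c+d_1,\dots,w_c+d_N,w_s)$. Then
$$\|W^*\|^2=\|w\|^2+D^2,\qquad \|\Pi V-W^*\|^2\le\|V-W^*\|^2+D^2 .$$
For probability vectors, Pinsker's inequality gives $|p-q|^2\le\frac12\|p-q\|_1^2\le\mathrm{KL}(p\|q)$. By (4), $\|\nabla\ell_i\|^2\le G^2\ell_i$. Convexity and $\eta G^2\le1$ now give
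$$\|V-\eta\nabla\ell_i(V)-W^*\|^2\le\|V-W^*\|^2-\eta\ell_i(V)+2\eta\ell_i(W^*).$$
There are $T-1$ aggregations before the last step. Summing yields
$$\sum_{i<I}\ell_i(V^i)\le2\sum_{i<I}\ell_i(W^*)+\frac{\|w\|^2+TD^2}\eta.\tag{10}$$

**Step 3: removing the perturbation.** Define
$$k_i(V)=\frac1m\sum_{a\in\mathcal B_i}\mathrm{KL}\big(p^a\|\sigma(z_a(V))\big),\qquad Q_i=\frac1m\sum_{a\in\mathcal B_i}\sum_yp^a_y\delta_{a,y}^4 .$$
On $\mathcal G$, apply (2) with $\omega=\mathbf 1+\delta_a$. It shows that $\mathrm{KL}(\tilde p^a\|\sigma(z+\log\omega))$ lies between $3/4$ and $5/4$ times $\mathrm{KL}(p^a\|\sigma(z))$. Also $|\delta_{a,y}-\log\omega_y|\le\delta_{a,y}^2$. Applying (7) in both directions gives
$$\ell_i\le3k_i+3Q_i,\qquad k_i\le3\ell_i+4Q_i.\tag{11}$$

**Step 4: the event $\mathcal G^c$.** Equations (3)–(5) give $\|W^i\|,\|U^i\|\le\sqrt2\eta Gi$ on every sample path. The function $k_i$ is $\sqrt2G$-Lipschitz. Hence
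$$k_i(V^i)\le k_i(W^*)+4I+\sqrt2G\|W^*\|\le k_i(W^*)+5I+\frac{\|W^*\|^2}{\eta I}.$$
Use this on $\mathcal G^c$, and use (10)–(11) on $\mathcal G$. On every sample path,
$$\frac1I\sum_ik_i(V^i)\lesssim\frac1I\sum_i\big(k_i(W^*)+Q_i\big)+\frac{\|w\|^2+TD^2}{\eta I}+I\,1_{\mathcal G^c}.$$

Now take expectations. The batch $\mathcal B_i$ is independent of $V^i$, so $\mathbb Ek_i(V^i)=\frac1N\sum_n\mathbb E\,\mathcal E_n(v_n^i)$. Lemma 1 gives $\mathbb Ek_i(W^*)\le\mathcal E(w)$, and Proposition 1 gives $\mathbb EQ_i\le13\nu^2$. Together with (9), this proves the proposition. ∎

**Exact gradients.** Apply Step 2 directly to $W^i$, with every $\ell_i$ replaced by
$$\mathcal F(W)=\tfrac1N\textstyle\sum_n\mathcal E_n(w_{c,n},w_s).$$
Then (10), Lemma 1 and convexity give the exact-gradient statement of Theorem 1.

## Appendix C. A Two-Parameter System

Constants in Appendices C and D may depend on $r$. Use labels $y=\pm1$. Each client has a type $\varsigma=\pm1$, with $\rho(y)=1+\varsigma ry$. In terms of the score $f=z_+-z_-$, the loss is $\log(2\cosh(f/2))-yf/2$.

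Suppose that inputs carry a uniform sign $\chi$ and have pooled Bayes score $\theta_*\chi$, where $\theta_*=\log3$. A client of either type with score $\theta\chi+\varsigma u$ has loss
$$\Phi(\theta,u)=\sum_{\chi=\pm1}\frac{2+r\chi}4\log\Big(2\cosh\frac{\theta+\chi u}2\Big)-\frac\theta4-\frac{ru}2 .$$

**Lemma 2.** Let $\eta_\theta,\eta_u\in(0,1/3]$, $\gamma\in\{0,1\}$, $K\ge2$ and $I=KT\ge4$. Start from $\theta\in[0,\theta_*]$ and update simultaneously
$$\theta\leftarrow\theta-\eta_\theta\,\partial_\theta\Phi,\qquad u\leftarrow u-\eta_u\big(\partial_u\Phi+\gamma(\tanh u-r)\big),$$
setting $u=0$ at the start of each round. The iterates stay in $[0,\theta_*]\times[0,\beta]$. Put $\tau=\eta_uK$ and $\bar\Delta=\theta_*-\frac1I\sum_{i<I}\theta^i$.

(a) If $\gamma=0$, then $\bar\Delta\gtrsim\min\{\tau,1/\tau\}\min\{1,\eta_\theta I\}$ and $\limsup_{T\to\infty}\bar\Delta\lesssim\min\{\tau,1/\tau\}$.

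(b) If $\gamma=1$, then $\bar\Delta\gtrsim\min\{\tau,1\}\min\{1,\eta_\theta I\}$.

*Proof.* With $t=\tanh(\theta/2)$ and $v=\tanh(u/2)$,
$$2\partial_\theta\Phi=\frac{t(1-v^2)+\frac r2v(1-t^2)}{1-t^2v^2}-\frac12,\qquad 2\partial_u\Phi=\frac{v(1-t^2)+\frac r2t(1-v^2)}{1-t^2v^2}-r .$$
The rectangle corresponds to $t\in[0,1/2]$ and $v\in[0,r]$. On its sides,
$$\partial_\theta\Phi(0,u)<0,\qquad h(u):=\partial_\theta\Phi(\theta_*,u)=\frac{3v(r-v)}{16-4v^2}\ge0,$$
$$-\partial_u\Phi(\theta,0)\in\Big[\frac{3r}8,\frac r2\Big],\qquad \partial_u\Phi(\theta,\beta)=\frac{r(1-r^2)\,t(\frac12-t)}{2(1-t^2r^2)}\ge0 .$$
Throughout the rectangle, $\partial_\theta^2\Phi=\partial_u^2\Phi\in[c,1/4]$ for some $c>0$.

*Invariance.* If $\gamma=0$, let $\bar u=\beta$. If $\gamma=1$, choose $\bar u<\beta$ with $\tanh\bar u-r\ge(\beta-\bar u)/4$, which is possible because $\tanh\beta>r$. Each update is increasing in its own variable and does not point outward on the sides of $[0,\theta_*]\times[0,\bar u]$. This rectangle is therefore invariant.

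*Lower bounds.* The gap $\Delta_i=\theta_*-\theta^i$ satisfies $\Delta_{i+1}\ge(1-\eta_\theta/4)\Delta_i+\eta_\theta h(u^i)$. Unrolling and summing gives
$$\sum_{i<I}\Delta_i\gtrsim\min\{1,\eta_\theta I\}\sum_{j\le I/2}h(u^j).$$
The last sum includes steps $k\le K/2$ of each of the first $\lceil T/2\rceil$ rounds. Write $u_k$ for the value after $k$ steps of one round.

If $\gamma=0$, each increment of $u$ is at most $\eta_ur/2$. It is at least $\eta_ur/4$ while $u\le r/2$. Thus $\eta_urk/4\le u_k\le r/2$ for $k\le1/\eta_u$. Since $h(u)\gtrsim u$ on $[0,r/2]$,
$$\sum_{k\le K/2}h(u_k)\gtrsim\eta_u\min\{K,1/\eta_u\}^2=K\min\{\tau,1/\tau\}.$$

If $\gamma=1$, the increment is at least $\frac54\eta_u(r-u)$, so $u_k\gtrsim\min\{1,\eta_uk\}$. Since $h(u)\gtrsim u$ on $[0,\bar u]$, the same sum is $\gtrsim K\min\{\tau,1\}$. This proves both lower bounds.

*Upper bound for $\gamma=0$.* By telescoping, the time average of $\partial_\theta\Phi$ tends to zero. We have $\partial_\theta\Phi\le h(u)-c\Delta$ and $h(u)\lesssim u\lesssim\tau$. Hence $\limsup\bar\Delta\lesssim\tau$.

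Telescoping within each round shows that the time average of $-\partial_u\Phi$ is at most $\beta/\tau$. Moreover,
$$-\partial_\theta\Phi-\partial_u\Phi=\frac{2+r}4\Big(\tanh\frac{\theta_*+\beta}2-\tanh\frac{\theta+u}2\Big)\gtrsim\Delta .$$
Hence $\limsup\bar\Delta\lesssim1/\tau$. ∎

## Appendix D. Proof of Theorem 2

We use logits $(f/2,-f/2)$, so $\|J(x)\|^2=\frac12\|\nabla_wf(x)\|^2$.

**Part (a).** Put $G=\sqrt2\beta/D$ and $\varepsilon=1/(\eta KG^2)<1$. With probability $\varepsilon$, the input is a uniform sign $\chi$ with Bayes score $\theta_*\chi$, and
$$f=(\theta_*+Gw_1)\chi+Gw_2 .$$
Otherwise the input is a single point with Bayes score zero, and $f=Gw_3$. The clients hold $w_2,w_3$.

Then $\mathcal E(0)=0$, and the squared shift cost is $2\beta^2/G^2=D^2$. The variables $\theta=\theta_*+Gw_1$ and $u=\varsigma Gw_2$ follow Lemma 2(a) with $\eta_\theta=\eta_u=\eta\varepsilon G^2=1/K$. So $\bar\Delta\gtrsim1$, and
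$$\mathcal E(\hat w)\gtrsim\varepsilon=D^2/(2\beta^2\eta K).$$

**Part (b).** Put $\varepsilon=T^{-1/3}$. Use three equally likely groups of inputs.

| Inputs | Bayes score $f^*$ | Model score $f$ |
|---|---|---|
| a uniform sign $\chi$ | $\theta_*\chi$ | $(\theta_*+w_1)\chi+w_2+w_4$ |
| a single point | $0$ | $2w_2+w_4$ |
| a uniform sign $\chi$ | $\varepsilon\chi$ | $\varepsilon w_3\chi+w_4$ |

Here $w^*=(0,0,1,0)$ and $G^2=5/2$. The clients hold $w_2$, and the server holds $w_1,w_3$. If the clients also hold $w_4$, taking $w_4=\varsigma\beta$ shows that $D\le\beta$. From now on the server holds $w_4$, and $\eta\le2/5$.

*Exact gradients.* Reversing the signs of $\chi$, $y$ and $\varsigma$ preserves the problem. Hence $w_4$ stays zero, and $w_2=\varsigma u$ for a common $u$. The pair $(\theta_*+w_1,u)$ follows Lemma 2(b) with $\eta_\theta=\eta_u=\eta/3$. The coordinate $w_3$ stays in $[0,1]$ and increases by at most $\eta\varepsilon^2/12$ per step.

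If $\eta K\le T^{-1/3}$, then $w_3\le1/12$ throughout, and the third group contributes loss $\gtrsim\varepsilon^2$. Otherwise $\eta I>1$, and Lemma 2 shows that the first group contributes $\gtrsim\min\{\eta K,1\}^2$. In both cases, the exact-gradient output $\hat w'$ satisfies
$$\mathcal E(\hat w')\gtrsim\mu:=\max\big\{T^{-2/3},\ \min\{\eta K,1\}^2\big\}.\tag{12}$$

*Stochastic gradients.* Let $W^i$ and $W'^i$ be the stochastic and exact trajectories. The function $\mathcal F$ of Appendix B is convex and $G^2/2$-smooth. By (4), its gradient estimate has variance at most $10/b$. Put
$$\Gamma_i=\langle\nabla\mathcal F(W^i)-\nabla\mathcal F(W'^i),\,W^i-W'^i\rangle .$$
Co-coercivity of the gradient and nonexpansiveness of $\Pi_i$ give
$$\mathbb E\|W^{i+1}-W'^{i+1}\|^2\le\mathbb E\|W^i-W'^i\|^2-\eta\,\mathbb E\Gamma_i+10\eta^2/b .$$
The time average of $\mathbb E\Gamma_i$ is therefore at most $10\eta/b$.

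Let $\mathsf H$ be the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. The exact scores are bounded in terms of $r$, and $Z_n\ge1-r$. Hence
$$\Gamma_i\gtrsim\frac1N\sum_n\mathbb E_x\,\mathsf H(f_n^i-f_n'^i).$$
By Jensen's inequality, the output scores satisfy $\mathbb E\,\mathbb E_x\mathsf H(\hat f-\hat f')\lesssim\eta/b$.

Since $f^*$ is bounded, the excess loss of a score $f$ is comparable to $\mathbb E_x\mathsf H(f-f^*)$. Also $\mathsf H(t+t')\le2\mathsf H(t)+2\mathsf H(t')$. With (12), this gives constants $c,c'>0$ such that
$$\mathbb E\,\mathcal E(\hat w)\ge c\mu-c'\eta/b .$$
If $\eta K\le1$, then $\eta KT^{-1/3}\le\mu$, so $\eta/b\le\mu/K_r$. If $\eta K>1$, then $\mu=1$ and $\eta/b\le\eta_r$. Taking $K_r$ large and $\eta_r$ small completes the proof. ∎

## Appendix E. Proofs of Theorems 3 and 4

### A. The Client-Side Kernel

Put $\Theta_c=\sum_{l\le L_c}\Theta_l$ and $\kappa=L_c^4/L^3$, so that $s=\eta K\kappa$.

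**Lemma 3.** Let $2\le L_c\le L$.

1. If $0<\vartheta_0\le\pi/2$, then $\kappa\lesssim\Theta_c(x,x')\lesssim\kappa\,\vartheta_0^{-3}$.
2. The shift cost satisfies $D^2\lesssim\kappa^{-1}\frac1N\sum_n|\lambda_n|^2$.
3. The model's logit functions are uniformly dense in the continuous functions $\mathcal X\to\mathbb R^C$.

*Proof.* On $(0,\pi/2]$, the angle map is continuous and satisfies $0<\vartheta_{j+1}<\vartheta_j$. Taylor expansion gives
$$\vartheta_{j+1}=\vartheta_j-\frac{\vartheta_j^2}{3\pi}+O(\vartheta_j^3).$$
So $1/\vartheta_{j+1}-1/\vartheta_j$ lies between two positive constants, and $\vartheta_j\asymp(j+1/\vartheta_0)^{-1}$. The same expansion gives
$$\log(1-\vartheta_j/\pi)=3\log(\vartheta_{j+1}/\vartheta_j)+O(\vartheta_j^2).$$
Since $\sum_j\vartheta_j^2=O(1)$, the product telescopes up to constants:
$$\prod_{j=l-1}^{L-2}\Big(1-\frac{\vartheta_j}\pi\Big)\asymp\Big(\frac{l+1/\vartheta_0}{L+1/\vartheta_0}\Big)^3 .$$
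Up to constants, this lies between $(l/L)^3$ and $(l/L)^3\vartheta_0^{-3}$. Also $\cos\vartheta_0\ge0$, and $\cos\vartheta_{l-1}\ge1/\pi$ for $l\ge2$. Summing over $l$ proves claim 1.

As functions of $t=\langle x,x'\rangle$,
$$1-\frac{\vartheta_0}\pi=\frac12+\frac{\arcsin t}\pi,\qquad \cos\vartheta_1=\frac1\pi+\int_0^t\Big(\frac12+\frac{\arcsin t'}\pi\Big)dt'.$$
Both have nonnegative Taylor coefficients summing to one. Products and compositions preserve this property, so it holds for every $\Theta_l$. Thus $\Theta_c$ remains positive semidefinite after its constant coefficient is subtracted. That coefficient is $\gtrsim\kappa$ by claim 1. The constant function $1$ therefore has squared norm $\lesssim1/\kappa$ in the reproducing kernel Hilbert space of $\Theta_c$. This proves claim 2.

All even Taylor coefficients of $\cos\vartheta_1$ are positive. Its linear coefficient is $1/2$, so they remain positive in $\Theta_L=\cos\vartheta_{L-1}$. The model therefore contains all even polynomials. These separate the points of $\mathcal X$, which has no antipodal pair. The Stone–Weierstrass theorem proves claim 3. ∎

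### B. Proof of Theorem 3

Constants may now depend on $P$ and the $\rho_n$. Lemma 3 gives $\inf_w\mathcal E(w)=0$ and $D^2/(\eta K)\lesssim1/s$. Theorem 1 therefore gives the upper bound $1/s$.

For the other bounds, write the logits of client $n$ as $\bar z^i+u_n^i$, where $\bar z^i=z(\bar w^i;\cdot)$. Put
$$g_n^i=Z_n\big(\sigma(\bar z^i+u_n^i)-p^n\big),\qquad \bar g^i=\tfrac1N\textstyle\sum_ng_n^i,\qquad (\mathcal Kg)(x)=\mathbb E_{x'}\Theta_c(x,x')g(x').$$
The dynamics are
$$\bar w^{i+1}=\bar w^i-\eta\,\mathbb E_xJ^*\bar g^i,\qquad u_n^{i+1}=u_n^i-\eta\,\mathcal K(g_n^i-\bar g^i),\tag{13}$$
with $u_n$ reset to zero after each round.

By Lemma 3 and Assumption 3, $\mathcal K$ has norm $\lesssim\kappa$ on $L^\infty$. By symmetry, the same holds on $L^1$. The $g_n^i$ are uniformly bounded, so $\|u_n^i\|_\infty\lesssim s$.

**The upper bound $s^2$.** Write $\mathcal E^i=\mathcal E(\bar w^i)$. Each local loss is convex and smooth in the logits, and their average is the pooled loss up to a constant. Use convexity between $\bar z^i+u_n^i$ and $z(w;\cdot)$, and smoothness between $\bar z^i+u_n^i$ and $\bar z^i$. This gives
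$$\mathbb E_x\langle\bar g^i,\bar z^i-z(w;\cdot)\rangle\ge\mathcal E^i-\mathcal E(w)-O(s^2).$$
Also $\bar g^i=\sigma(\bar z^i)-p+O(s)$, so $\mathbb E_x|\bar g^i|^2\le\frac32\mathcal E^i+O(s^2)$. Since $\eta G^2\le1$,
$$\|\bar w^{i+1}-w\|^2\le\|\bar w^i-w\|^2-\tfrac\eta2\mathcal E^i+2\eta\,\mathcal E(w)+O(\eta s^2).$$
Sum over $i$ and use $\inf_w\mathcal E(w)=0$. As $T\to\infty$ with the other parameters fixed,
$$\frac1I\sum_{i<I}\mathcal E^i\le O(s^2)+o(1),\qquad \|\bar w^I\|=o(I).\tag{14}$$
Convexity gives the upper bound for $\hat w$.

**The lower bound.** Put $S(x)=\mathrm{diag}(p)-pp^\top$. Let $\Delta^i$ be $\bar z^i-\log p$, centered so that its entries sum to zero. Since $p$ is bounded below,
$$\mathrm{KL}(p\,\|\,\sigma(\bar z^i))\asymp\mathsf H(|\Delta^i|).$$
We have the identity
$$g_n^i=Z_n\big(\sigma(\bar z^i+u_n^i)-p\big)-S\rho_n,\tag{15}$$
and $\sum_nS\rho_n=NS\mathbf 1=0$. For every vector $v$, $|\sigma(\log p+v)-p-Sv|\lesssim\mathsf H(|v|)$. Therefore, with an error measured in $L^1$,
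$$\bar g^i=S\Big(\Delta^i+\frac1N\sum_nZ_nu_n^i\Big)+O(\mathcal E^i+s^2).\tag{16}$$

Let $\varphi(x)$ be the centered version of $\frac1N\sum_nZ_n(x)\rho_n$. Since $\langle\mathbb E_xp,\rho_n\rangle=1$,
$$\langle p(x)-\mathbb E_xp,\ \varphi(x)\rangle=\frac1N\sum_n(Z_n(x)-1)^2 .$$
The clients' input distributions are not all equal, so $\mathbb E_x|\varphi|^2>0$. The entrywise quotient $\psi=\varphi/p$ is continuous and satisfies $S\psi=\varphi$.

We test (16) against $\psi$ and average over time. For a model function $J(\cdot)v$, equations (13) and (14) give
$$\frac1I\sum_{i<I}\mathbb E_x\langle Jv,\bar g^i\rangle=-\frac{\langle v,\bar w^I\rangle}{\eta I}\to0 .$$
By density and boundedness of $\bar g^i$, the same limit holds with $\psi$ in place of $Jv$.

Suppose that step $i$ comes $k$ steps after the start of its round. By (13), (15) and Pinsker's inequality,
$$\big\|u_n^i-\eta k\,\mathcal K(S\rho_n)\big\|_{L^1}\lesssim\eta\kappa\sum_{j=i-k}^{i-1}\big(\sqrt{\mathcal E^j}+s\big).$$
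By (14), the time average of the right side is $O(s^2)+o(1)$. The time average of $k$ is $(K-1)/2$.

Let $\hat\Delta=\frac1I\sum_{i<I}\Delta^i$, which is the centered logit error of $\hat w$. Combining the last two displays with (16), we obtain
$$-\mathbb E_x\langle\varphi,\hat\Delta\rangle=\frac{\eta(K-1)}2\,\mathbb E_{x,x'}\big[\Theta_c(x,x')\,\varphi(x)^\top S(x')\varphi(x)\big]+O(s^2)+o(1).$$
We have $\Theta_c\gtrsim\kappa$ almost surely. Also $\varphi^\top S(x')\varphi\ge\min_yp_y(x')\,|\varphi|^2$ for centered $\varphi$. The first term on the right is thus $\gtrsim s$.

For $s\le s_0$ with $s_0$ small enough, it follows that $\liminf\mathbb E_x|\hat\Delta|\gtrsim s$. Jensen's inequality gives $\mathcal E(\hat w)\gtrsim\mathsf H(\mathbb E_x|\hat\Delta|)$, and the lower bound follows. ∎

### C. Proof of Theorem 4

Let $\chi(x)=\pm1$ mark the two halves of the inputs, so that the Bayes score is $\theta_*\chi$. Let $\kappa_c$ and $\kappa_L$ be the values of the client-side and full kernels at orthogonal inputs. Their diagonal values are $L_c$ and $L$. The score $z_+-z_-$ evolves with twice these kernels.

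Suppose that the scores have the form $\theta\chi+\varsigma u$, as they do initially with $\theta=u=0$. The gradient of a client's loss in $L^2(P)$ is then
$$(\partial_\theta\Phi)\,\chi+\varsigma\,\partial_u\Phi .$$
The second term cancels in the server's average. Both $\chi$ and the constant function are eigenfunctions of both kernels. The form of the scores is therefore preserved, and $(\theta,u)$ follows Lemma 2(a) with
$$\eta_\theta=\frac{2\eta(L-\kappa_L)}M,\qquad \eta_u=2\eta\Big(\kappa_c+\frac{L_c-\kappa_c}M\Big).$$
Both rates lie in $(0,1/3]$. Lemma 3 and $M\ge L^3$ give $\eta_uK\asymp s$. Finally, $\mathcal E(\hat w)\asymp\bar\Delta^2$. By Lemma 2(a), its lower and upper limits are both of order $\min\{s,1/s\}^2$. ∎
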